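# Rank Correlations of Independent Time Series under Slow Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank tests of independence between two time series use a normal approximation whose variance involves only the Spearman autocorrelations of the series. We determine how much mixing this approximation needs, for every pair of marginal distributions. Suppose the autocorrelations are absolutely summable and the mixing coefficients are $O(h^{-p})$ and $O(h^{-q})$. If one series takes at most three values, any $p,q>0$ suffice. Otherwise, the approximation is guaranteed for Kendall's tau exactly when $p+q>1/3$, and for Spearman's rho exactly when
$$\frac p{1+p}+\frac q{1+q}+\frac{p+q}{1+p+q}>\frac12,$$
which is a strictly weaker condition. In examples built from nontransitive dice, Spearman's test has the correct asymptotic level while Kendall's test rejects with probability tending to one. Without summable autocorrelations, the exact condition for both is $p+q>1$. We also provide consistent variance estimators and cover Goodman–Kruskal's gamma, tau-b and grade correlation.

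## 1 Introduction

Kendall's $\tau$ and Spearman's $\rho$ are standard means of deciding whether two time series are related. They need no moments and apply to ordinal data. Like Pearson correlation, however, they are affected by serial dependence within each series (Bartlett, 1935). For two independent stationary series, Lun et al. (2023) in the continuous case, and Pohle, Wermuth and Weiß (2025, Corollary 5.5) for arbitrary marginals, obtain
$$\sqrt n\,\widehat\tau\xrightarrow{d}\mathcal N(0,\tfrac49\sigma^2),\tag{K}$$
$$\sqrt n\,\widehat\rho\xrightarrow{d}\mathcal N(0,\sigma^2).\tag{S}$$
Here $\sigma^2=\sum_{h\in\mathbb Z}\rho_X(h)\rho_Y(h)$, and $\rho_X,\rho_Y$ are the Spearman autocorrelation functions. The two coefficients thus appear interchangeable, as they are for iid data (Daniels, 1944).

There is a wide gap between this formula and the assumptions behind it. The assumptions of Pohle et al. force both series to have summable mixing coefficients, whereas $\sigma^2$ can be finite under arbitrarily slow mixing. When the variance formula makes sense, how much mixing is needed for it to be right? Is the answer the same for $\tau$ and $\rho$, and does it depend on ties?

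We are not aware of an answer in the literature. For ordinary bounded sums, the critical mixing rate is $1/h$ (Ibragimov, 1962; Davydov, 1973). Kojadinovic et al. (2016) treat Spearman's $\rho$ under polynomial rates faster than this. Dehling et al. (2017) and Tsyawo (2026) treat rank U-statistics under near-epoch dependence. Results for strongly dependent series rely on particular models: fractionally integrated processes (Tsay and Chung, 2000), subordinated Gaussian processes (Betken and Dehling, 2021) and, for $\tau$ and $\rho$ themselves, random walks (Xie and Zhu, 2026).

We settle the question for all polynomial rates and all non-degenerate marginals. Let the mixing coefficients be $O(h^{-p})$ and $O(h^{-q})$ with $p,q>0$, and put $g(x)=x/(1+x)$. Each condition in the table is necessary and sufficient for the limit law to hold for all pairs of processes in the respective class.

| Spearman autocorrelations | Marginals | (K) | (S) |
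|---|---|---|---|
| absolutely summable | both have at least four support points | $p+q>\frac13$ | $g(p)+g(q)+g(p+q)>\frac12$ |
| absolutely summable | one has at most three | always | always |
| unrestricted | arbitrary | $p+q>1$ | $p+q>1$ |

For $p=q$, the thresholds in the first row are $1/6$ and $(\sqrt{65}-5)/20\approx0.153$. The existing theory requires $p,q>1$.

The proofs draw on several familiar ideas: martingale approximation (Gordin, 1969), the dyadic decomposition of Rademacher and Menshov, and the rate $n^{-g(p)}$ for means of slowly mixing sequences (Rio, 1995). The counterexamples combine the infinite source Poisson model (see Mikosch et al., 2002) with nontransitive dice (Steinhaus and Trybuła, 1959). Brown and Hettmansperger (2002) discuss such dice in connection with several-sample rank tests.

Section 2 introduces the setting. Sections 3 and 4 give the asymptotic theory with and without summable autocorrelations. Section 5 covers variance estimation and the generalized coefficients, and Section 6 concludes. Appendix A develops moment bounds, Appendix B proves the positive results, and Appendix C constructs the counterexamples.

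## 2 Rank Correlations

### 2.1 Fundamental Concepts: Grades, Autocorrelations, and Mixing Rates

Let $\{X_t\}_{t\in\mathbb Z}$ and $\{Y_t\}_{t\in\mathbb Z}$ be strictly stationary and real-valued, with non-degenerate marginal laws $P_X$ and $P_Y$. Ties are allowed. The centered grades are $u_t=u(X_t)$ and $v_t=v(Y_t)$, where
$$u(x)=\int\operatorname{sgn}(x-x')\,P_X(dx'),\qquad v(y)=\int\operatorname{sgn}(y-y')\,P_Y(dy').$$
The Spearman autocorrelations are $\rho_X(h)=3\mathrm E[u_0u_h]$ and $\rho_Y(h)=3\mathrm E[v_0v_h]$.

With $\mathcal F_t=\sigma(X_s:s\le t)$, put
$$\alpha_X(h)=\sup\{|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|:A\in\mathcal F_0,\ B\in\sigma(X_h)\},$$
and define $\alpha_Y$ likewise. These coefficients are bounded by the usual strong mixing and $\beta$-mixing coefficients. A *rate* is a nonincreasing sequence $a=(a_h)_{h\ge0}$ with $a_0=1$ and $a_h\to0$.

**Assumption 1.** The two processes are independent of each other and jointly ergodic. There are rates $a,b$ with $\alpha_X(h)\le a_h$ and $\alpha_Y(h)\le b_h$ for all $h$.

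**Assumption 2 (Short Memory).** $\sum_h|\rho_X(h)|<\infty$ and $\sum_h|\rho_Y(h)|<\infty$.

For a rate $a$, define
$$r_n(a)=\min_{1\le m\le n}\Big\{\Big(\frac1n\sum_{h=0}^{m-1}a_h\Big)^{1/2}+a_m\Big\}\ \ge\ n^{-1/2}.$$
We abbreviate $r_X=r_n(a)$, $r_Y=r_n(b)$ and $r=r_n(ab)$, where $ab=(a_hb_h)$. If $a_h=O(h^{-p})$, the choices $m=\lfloor n^{1/(1+p)}\rfloor$ and $m=n$ give
$$r_n(a)=O(n^{-g(p)})\ \text{ for }p<1,\qquad r_n(a)=O\big(\sqrt{\log n/n}\big)\ \text{ for }p\ge1.\tag{1}$$
If $a$ is summable, then $r_n(a)=O(n^{-1/2})$.

### 2.2 Empirical Rank Correlations

For $x,y\in\mathbb R^n$, write $\bar x$ for the mean, $\langle x,y\rangle_n=n^{-1}\sum_tx_ty_t$ and $\|x\|_n^2=\langle x,x\rangle_n$. The empirical centered grades are $\widehat u_t=n^{-1}\sum_s\operatorname{sgn}(X_t-X_s)$, and similarly $\widehat v_t$. Their errors are $e=\widehat u-u$ and $f=\widehat v-v$. Following Pohle et al. (2025), we use
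$$\widehat\tau=\frac1{n(n-1)}\sum_{s,t}\operatorname{sgn}(X_s-X_t)\operatorname{sgn}(Y_s-Y_t),\qquad\widehat\rho=3\langle\widehat u,\widehat v\rangle_n.$$

Let $\widehat P$ be the empirical law of the pairs, with marginals $\widehat P_X$ and $\widehat P_Y$. Put
$$\Delta=\widehat P-\widehat P_X\otimes\widehat P_Y,\qquad D_X=\widehat P_X-P_X,\qquad D_Y=\widehat P_Y-P_Y,$$
and define the symmetric bilinear form
$$Q(\mu,\nu)=\iint\operatorname{sgn}(x-x')\operatorname{sgn}(y-y')\,\mu(dx,dy)\,\nu(dx',dy').$$

**Lemma 2.1.** *For every sample,*
$$\tfrac13\widehat\rho=\langle u,v\rangle_n+\langle e,v\rangle_n+\langle u,f\rangle_n+\bar u\bar v+Q(\Delta,D_X\otimes D_Y),\tag{2}$$
$$\tfrac{n-1}n\,\widehat\tau=\tfrac23\widehat\rho+Q(\Delta,\Delta).\tag{3}$$

The last term of (2) involves three small measures, and the last term of (3) only two. This difference produces the two thresholds.

## 3 Asymptotic Theory: Short Memory

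### 3.1 Leading Term and Remainders

**Proposition 3.1 (Known Grades).** *Under Assumptions 1 and 2, we have $0<\sigma^2<\infty$ and $3\sqrt n\,\langle u,v\rangle_n\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

No speed of mixing is needed here, much as in the central limit theorem of Peligrad and Wu (2010) for Fourier transforms. The thresholds below are therefore entirely due to ranking.

**Proposition 3.2 (Remainders).** *Under Assumption 1,*
$$3\widehat\tau-2\widehat\rho=O_{\mathrm P}(r^2\log^2n).$$
*Under Assumptions 1 and 2,*
$$\widehat\rho=3\langle u,v\rangle_n+o_{\mathrm P}(n^{-1/2})+O_{\mathrm P}(r\,r_Xr_Y\log^2n).$$

Although the bivariate process mixes no faster than its slower component, $r$ is governed by the product of the two rates.

### 3.2 Asymptotic Distributions

The following classification is our main result.

**Proposition 3.3 (Exact Thresholds).** *Fix non-degenerate laws $P_X,P_Y$ and exponents $p,q>0$. Let $\mathcal C$ be the class of pairs of processes with these marginals that satisfy Assumptions 1 and 2 with $a_h=O(h^{-p})$ and $b_h=O(h^{-q})$.*

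*(i) If $P_X$ or $P_Y$ has at most three support points, then (K) and (S) hold throughout $\mathcal C$.*

*(ii) Otherwise, (K) holds throughout $\mathcal C$ if and only if $p+q>1/3$, and (S) holds throughout $\mathcal C$ if and only if*
$$g(p)+g(q)+g(p+q)>\tfrac12.\tag{4}$$

Kendall's condition can be written as $2g(p+q)>1/2$. Since $g(p)+g(q)>g(p+q)$, condition (4) is strictly weaker. For example, $p=q=0.16$ guarantees (S) but not (K).

Necessity holds in a strong form, with $\beta$-mixing processes for which $\sigma^2$ takes its iid value.

**Proposition 3.4 (Failure at and below the Thresholds).** *Let $P_X$ and $P_Y$ have at least four support points each, and let $p,q>0$. There are two pairs of processes in $\mathcal C$, with $\beta$-mixing coefficients at most $(1+h)^{-p}$ and $(1+h)^{-q}$ and with $\rho_X(h)=\rho_Y(h)=0$ for all $h\ne0$, such that:*

*(i) The first pair satisfies (S), but $\sqrt n\,\widehat\tau\to+\infty$ in probability if $p+q<1/3$.*

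*(ii) For the second pair, $\sqrt n\,|\widehat\rho|\to\infty$ in probability if $g(p)+g(q)+g(p+q)<1/2$.*

*If equality holds in (i) or (ii), consider the two-sided test based on (K) or (S), respectively, with the true $\sigma$. The lower limit of its rejection probability strictly exceeds its nominal level.*

By Propositions 3.2 and 3.4, Daniels' relation $\sqrt n(3\widehat\tau-2\widehat\rho)\xrightarrow{p}0$ also has the exact threshold $p+q=1/3$ for such marginals, with or without Assumption 2.

## 4 Asymptotic Theory: Arbitrary Memory

Without Assumption 2, neither the coefficient nor the marginals matter, and there is an exact criterion for arbitrary rates.

**Proposition 4.1 (Product Criterion).** *Let $a,b$ be rates.*

*(i) If $\sum_ha_hb_h<\infty$, then Assumption 1 implies $0<\sigma^2<\infty$, (K) and (S).*

*(ii) If $\sum_ha_hb_h=\infty$, then for any non-degenerate marginals there are processes satisfying Assumption 1, with $\beta$-mixing coefficients at most $a_h$ and $b_h$, for which $\sqrt n\,|\widehat\tau|\to\infty$ and $\sqrt n\,|\widehat\rho|\to\infty$ in probability.*

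In particular, if one series has summable mixing coefficients, the other may mix arbitrarily slowly.

## 5 Tests of Independence

### 5.1 Variance Estimation

Put $\widehat c_x(h)=n^{-1}\sum_{t=1}^{n-|h|}x_tx_{t+|h|}$. Let $w_n:\mathbb Z\to[-1,1]$ be symmetric and positive semidefinite, with $w_n(h)\to1$ for each $h$. We estimate $\sigma^2$ by
$$\widehat\sigma^2=9\sum_{|h|<n}w_n(h)\,\widehat c_{\widehat u}(h)\,\widehat c_{\widehat v}(h).$$
This is a version of the estimator of Pohle et al. (2025, Section 5.4) that ranks each series only once and uses the divisor $n$ at every lag.

**Proposition 5.1 (Consistency).** *Under Assumption 1, $\widehat\sigma^2\xrightarrow{p}\sigma^2$ in each of the following cases:*

*(a) $\sum_ha_hb_h<\infty$.*

*(b) Assumption 2 holds and one marginal has at most three support points.*

*(c) The pair belongs to $\mathcal C$, (4) holds, and $\sum_{|h|<n}|w_n(h)|=O(\sqrt n)$.*

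Bartlett weights with a bandwidth of order $n^{1/3}$ therefore give valid tests wherever Propositions 3.3 and 4.1 give normality. Cases (a) and (b) also permit $w_n\equiv1$, which needs no bandwidth and resembles the proposal of Clifford et al. (1989) for Pearson correlation.

### 5.2 Generalized Rank Correlations

Let $\zeta(X)$ and $\zeta_2(X)$ be the sums of the squares and of the cubes of the point masses of $P_X$. Goodman–Kruskal's $\widehat\gamma$ and Kendall's $\widehat\tau_b$ divide $\widehat\tau$ by empirical tie corrections, and grade correlation $\widehat\rho_b$ does the same for $\widehat\rho$ (Pohle et al., 2025, Section 3.2).

**Corollary 5.2.** *Under Assumption 1, the denominators of $\widehat\gamma$, $\widehat\tau_b$ and $\widehat\rho_b$ converge almost surely to*
$$d=(1-\zeta(X))(1-\zeta(Y)),\qquad\sqrt d,\qquad\sqrt{(1-\zeta_2(X))(1-\zeta_2(Y))},$$
*respectively. After this rescaling, the conclusions of Propositions 3.3, 3.4 and 4.1 carry over from $\widehat\tau$ to $\widehat\gamma$ and $\widehat\tau_b$, and from $\widehat\rho$ to $\widehat\rho_b$.*

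## 6 Conclusion

Rank tests of independence tolerate far slower mixing than has been assumed. At the edge of their validity, Kendall's and Spearman's coefficients cease to be equivalent, and Spearman's is the more robust. Under short memory and polynomial mixing, failure requires at least four categories in each series.

These are worst-case asymptotic statements, and we make no claim about the size of the effects in applications. Two questions remain open. One is whether the logarithms in Proposition 3.2 can be removed, which matters only for rates within logarithmic factors of the thresholds. The other is which limit laws occur on the thresholds.

# Appendices

## A Moment Bounds for Two Independent Mixing Processes

Assumption 1 is in force in Appendices A and B. Constants $C$ do not depend on $n$ or on any lag. Hilbert spaces are real and separable. We write $A_m$, $B_m$ and $\Lambda_m$ for the sums of $a_h$, $b_h$ and $a_hb_h$ over $0\le h<m$.

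We use the inequality of Dehling and Philipp (1982, Lemma 2.2). If bounded Hilbert-valued variables $\xi,\eta$ are measurable with respect to two $\sigma$-fields with strong mixing coefficient $\alpha$, then
$$|\mathrm E\langle\xi,\eta\rangle-\langle\mathrm E\xi,\mathrm E\eta\rangle|\le10\,\alpha\,\|\xi\|_\infty\|\eta\|_\infty.$$

In the next two lemmas, $\xi_t$ is a fixed Hilbert-valued function of $X_t$ with $\mathrm E\xi_t=0$ and $\|\xi_t\|\le2$, and $\eta_t$ is such a function of $Y_t$. The *split at lag* $m$ is
$$\xi_t''=\mathrm E[\xi_t\mid\mathcal F_{t-m}],\qquad\xi_t'=\xi_t-\xi_t''.$$
We split $\eta_t$ in the same way, using the past of $Y$.

**Lemma A.1.** *We have $\mathrm E\|\xi_t''\|\le Ca_m$ and, with $h=|s-t|$,*
$$|\mathrm E\langle\xi_s,\xi_t\rangle|\le Ca_h,\qquad|\mathrm E\langle\xi_s',\xi_t'\rangle|\le Ca_h\mathbb 1\{h<m\},\qquad|\mathrm E\langle\xi_s'',\xi_t''\rangle|\le Ca_{h+m}.$$

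*Proof.* Let $s\le t$. Apply the cited inequality to $\xi_t$ and the unit vector in the direction of $\mathrm E[\xi_t\mid\mathcal F_s]$. This gives $\mathrm E\|\mathrm E[\xi_t\mid\mathcal F_s]\|\le Ca_h$, and hence the first two claims. The third follows because $\mathrm E[\xi_t'\mid\mathcal F_s]$ vanishes for $h\ge m$ and equals $\mathrm E[\xi_t\mid\mathcal F_s]-\xi_t''$ otherwise. For the last, condition on $\mathcal F_{s-m}$. ∎

**Lemma A.2.** *(i) $r_Xr_Y\le3r$.*

*(ii) For deterministic $\lambda\in[0,\infty)^n$ and every $m\ge1$,*
$$\mathrm E\Big\|\frac1n\sum_t\lambda_t\xi_t\Big\|\le C\big(\|\lambda\|_n\sqrt{A_m/n}+\bar\lambda\,a_m\big).$$
*In particular, $\mathrm E\|\bar\xi\|\le Cr_X$.*

*(iii) $\mathrm E\|n^{-1}\sum_t\xi_t\otimes\eta_t\|\le Cr$.*

*Proof.* (i) For $m\le n$, Chebyshev's sum inequality gives $A_mB_m\le n\Lambda_m$. Monotonicity gives $a_mB_m\le\Lambda_m$ and $b_mA_m\le\Lambda_m$. Hence
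$$(\sqrt{A_m/n}+a_m)(\sqrt{B_m/n}+b_m)\le3\sqrt{\Lambda_m/n}+a_mb_m.$$

(ii) By Lemma A.1, the part involving $\xi'$ has second moment at most $C\|\lambda\|_n^2A_m/n$. The part involving $\xi''$ has first moment at most $C\bar\lambda a_m$.

(iii) Write $\xi\otimes\eta=\xi'\otimes\eta+\xi''\otimes\eta'+\xi''\otimes\eta''$. Expectations of inner products factorize by independence. The averages of the first two terms thus have second moments at most $C\Lambda_m/n$. The third has first moment at most $Ca_mb_m$. Now minimize over $m$. ∎

**Lemma A.3.** *We have $\mathrm E\|e\|_n^2\le CA_n/n$ and $\mathrm E\|e\|_n\le Cr_X$, and likewise for $f$.*

*Proof.* Let $D(x)=D_X((-\infty,x])$, with left limit $D_-$. Then $e_t=(D+D_-)(X_t)$. The function $H=D^2+DD_-+D_-^2$ satisfies
$$\tfrac34(D+D_-)^2\le H\le\tfrac32(D^2+D_-^2).$$
The Stieltjes product rule gives $H\,dD=d(D^3)$, so $\int H\,d\widehat P_X=\int H\,dP_X$. Therefore
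$$\|e\|_n^2\le2\int(D^2+D_-^2)\,dP_X=2\|\bar\xi\|^2,$$
where $\xi_t$ is the centered version of $(\mathbb 1\{X_t\le\cdot\},\mathbb 1\{X_t<\cdot\})\in L^2(P_X)^2$. Apply Lemmas A.1 and A.2(ii). ∎

To control $Q$, we need functions that depend on the sample. Cut $\mathbb R$ at the quantiles of $P_X$ of orders $1/n,\dots,(n-1)/n$. This gives a partition $\mathcal P$ into at most $2n-1$ cells, each a single point or an open interval of mass at most $1/n$. Let $\kappa(x)$ be the vector of indicators of the open cells, and put $\kappa_t=\kappa(X_t)$. Then $\|\kappa_t\|\le1$ and $\|\mathrm E\kappa_t\|\le n^{-1/2}$.

A map $\varphi:\mathbb R\to\ell^2$ is *admissible for* $X$ if it is of one of two types:

1. It is deterministic and $\|\varphi(x)\|\le1$ for all $x$.
2. It depends only on $X_1,\dots,X_n$, and $0\le\langle\varphi(x),\varphi(x')\rangle\le\langle\kappa(x),\kappa(x')\rangle$ for all $x,x'$.

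Admissibility for $Y$ is defined analogously.

**Lemma A.4.** *If $\varphi$ is admissible for $X$ and $\psi$ for $Y$, then*
$$\mathrm E\Big\|\int\varphi\,dD_X\Big\|\le Cr_X,\qquad\mathrm E\Big\|\int\psi\,dD_Y\Big\|\le Cr_Y,\qquad\mathrm E\Big\|\int\varphi\otimes\psi\,d\Delta\Big\|\le Cr.$$

*Proof.* Put $\xi_t=\varphi(X_t)-\int\varphi\,dP_X$ for type 1 and $\xi_t=\varphi(X_t)$ for type 2. Define $\eta_t$ from $\psi$ likewise. For type 2, expanding squared norms shows
$$\|\bar\xi\|\le\|\bar\kappa\|\le\|\bar\kappa-\mathrm E\kappa_0\|+n^{-1/2},\qquad\Big\|\int\varphi\,dP_X\Big\|\le n^{-1/2}.$$
Thus Lemma A.2(ii) gives $\mathrm E\|\bar\xi\|\le Cr_X$ for both types, and the first claim follows. The second is symmetric.

For the third claim,
$$\int\varphi\otimes\psi\,d\Delta=\frac1n\sum_t\xi_t\otimes\eta_t-\bar\xi\otimes\bar\eta.$$
The last term has expected norm at most $Cr_Xr_Y\le Cr$. It remains to bound the average.

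If both maps are of type 1, use Lemma A.2(iii). If both are of type 2, replacing $\xi_t$ and $\eta_t$ by the respective cell indicator vectors can only increase the norm. Centering these vectors changes it by at most $3n^{-1/2}$, and Lemma A.2(iii) applies again.

Finally, let $\varphi$ be of type 2 and $\psi$ of type 1, the reverse case being symmetric. Split $\eta$ at the lag $m$ that attains $r$. Since $0\le\mathrm E\langle\xi_s,\xi_t\rangle\le Ca_{|s-t|}+1/n$,
$$\mathrm E\Big\|\frac1n\sum_t\xi_t\otimes\eta_t'\Big\|^2\le\frac Cn\sum_{h<m}\Big(a_h+\frac1n\Big)b_h\le Cr^2.$$
With $\lambda_t=\|\eta_t''\|\le2$, expanding the squared norm gives
$$\Big\|\frac1n\sum_t\xi_t\otimes\eta_t''\Big\|\le\Big\|\frac1n\sum_t\lambda_t\kappa_t\Big\|.$$
Condition on $Y$, center $\kappa_t$, and apply Lemma A.2(ii). Since $\mathrm E\lambda_t^2\le2\mathrm E\lambda_t\le Cb_m$, the expectation of the right side is at most
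$$C\big(\sqrt{b_mA_m/n}+a_mb_m+n^{-1/2}\big)\le Cr.\qquad∎$$

**Lemma A.5.** *Let $L=\lceil\log_2(2n+1)\rceil$. There are admissible maps $\varphi_1,\varphi_2$ and linear isometries $O_1,O_2$ such that, for all $x\in\{X_1,\dots,X_n\}$ and $x'\in\mathbb R$,*
$$\operatorname{sgn}(x-x')=L\sum_{j=1}^2\langle\varphi_j(x),O_j\varphi_j(x')\rangle.$$

*Proof.* Take any partition of $\mathbb R$ into at most $2^L$ intervals. Arrange its cells in order as the leaves of a binary tree of depth at most $L$. Each internal node is an interval $I$ with a left child $I^-$ and a right child $I^+$. Define
$$\varphi(x)=L^{-1/2}\big(\mathbb 1_{I^-}(x),\mathbb 1_{I^+}(x)\big)_I,$$
and let $O$ send each coordinate pair $(y_-,y_+)$ to $(-y_+,y_-)$. Then $\|\varphi\|\le1$. Only the node separating $x$ from $x'$ contributes to $L\langle\varphi(x),O\varphi(x')\rangle$. This expression therefore equals $\operatorname{sgn}(x-x')$ for points in different cells, and $0$ otherwise.

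Let $(\varphi_1,O_1)$ come from $\mathcal P$. Let $(\widehat\varphi,\widehat O)$ come from the partition into the sample values and the open intervals they leave. Put $\varphi_2=\kappa\otimes\widehat\varphi$ and $O_2=\mathrm{Id}\otimes\widehat O$. Then $\varphi_2$ is of type 2. For a sample value $x$, the second summand supplies the sign exactly when $x\ne x'$ lie in the same cell of $\mathcal P$. ∎

## B Proofs and Additional Lemmas

*Proof of Lemma 2.1.* Expand $\langle u+e,v+f\rangle_n$. Since $e_t=\int\operatorname{sgn}(X_t-x')D_X(dx')$, we have $Q(\Delta,D_X\otimes D_Y)=\langle e,f\rangle_n-\bar e\bar f$. Empirical centered grades sum to zero, so $\bar e\bar f=\bar u\bar v$. This proves (2).

For (3), put $\Pi=\widehat P_X\otimes\widehat P_Y$ and use $Q(\widehat P,\widehat P)=\frac{n-1}n\widehat\tau$, $Q(\widehat P,\Pi)=\widehat\rho/3$ and $Q(\Pi,\Pi)=0$. ∎

We treat the statistic and the variance estimator together. For $x,y\in\mathbb R^n$, let
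$$T(x,y)=\sqrt n\langle x,y\rangle_n,\qquad V(x,y)^2=\sum_{|h|<n}w_n(h)\widehat c_x(h)\widehat c_y(h).$$
Then $\sqrt n\widehat\rho=3T(\widehat u,\widehat v)$ and $\widehat\sigma=3V(\widehat u,\widehat v)$. Extending vectors by zero,
$$V(x,y)^2=n^{-2}\sum_{k\in\mathbb Z}\sum_{s,t}w_n(s-t)\,(x_sy_{s+k})(x_ty_{t+k}).$$
Hence each $\Psi\in\{|T|,V\}$ is a seminorm in either argument. Also $\Psi(x,y)^2\le2n\|x\|_n^2\|y\|_n^2$. If $x$ is a bounded function of the $X$ process, independence gives
$$\mathrm E\Psi(x,v)^2\le\sum_{|h|<n}|\mathrm E\widehat c_x(h)|\,|\rho_Y(h)|.\tag{B.1}$$

We also note that
$$\sum_ha_hb_h<\infty\quad\Longrightarrow\quad A_nB_n/n\to0.\tag{B.2}$$
Indeed, for fixed $k$, Chebyshev's sum inequality gives $A_nB_n\le k(A_n+B_n)+n\sum_{h\ge k}a_hb_h$, while $A_n+B_n=o(n)$.

**Lemma B.1.** *Suppose that Assumption 2 holds or that $\sum_ha_hb_h<\infty$. Then:*

*(i) $\Psi(e,v)\xrightarrow{p}0$ and $\Psi(u,f)\xrightarrow{p}0$.*

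*(ii) $0<\sigma^2<\infty$, $T(u,v)\xrightarrow{d}\mathcal N(0,\sigma^2/9)$ and $V(u,v)\xrightarrow{p}\sigma/3$.*

*Proof.* (i) By (B.1) and Lemma A.3,
$$\mathrm E\Psi(e,v)^2\le C\frac{A_n}n\sum_{|h|<n}|\rho_Y(h)|.$$
This tends to zero under Assumption 2. In the other case, use $|\rho_Y(h)|\le Cb_{|h|}$ and (B.2). The second claim is symmetric.

(ii) *Approximation.* The series defining $\sigma^2$ converges absolutely, so $\mathrm ET(u,v)^2\to\sigma^2/9$. Split $u$ at a fixed lag $m$. By (B.1) and Lemma A.1,
$$\sup_n\mathrm E\Psi(u'',v)^2\le C\sum_{h\ge0}a_{h+m}|\rho_Y(h)|,$$
which tends to zero as $m\to\infty$ by dominated convergence. It follows that
$$s_m^2:=\lim_n\mathrm ET(u',v)^2=\sum_{|h|<m}\mathrm E[u_0'u_h']\,\mathrm E[v_0v_h]\longrightarrow\sigma^2/9.$$
It therefore suffices to prove $T(u',v)\xrightarrow{d}\mathcal N(0,s_m^2)$ and $V(u',v)\xrightarrow{p}s_m$ for fixed $m$.

*Normality.* Let $\mathcal H_t$ be the past of both processes, and put $z_t=u_t'v_t$. Independence gives $\mathrm E[z_t\mid\mathcal H_{t-m}]=0$. With $G_t=\sum_{k=1}^{m}\mathrm E[z_{t+k}\mid\mathcal H_t]$, the variables $z_t+G_t-G_{t-1}$ are bounded, stationary and ergodic martingale differences. Their partial sums differ from those of $z_t$ by a bounded amount. The martingale central limit theorem (Billingsley, 1961) gives the claim.

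*The estimator.* By the ergodic theorem, the terms of $V(u',v)^2$ with $|h|<m$ sum to $s_m^2+o(1)$ almost surely. For the other terms, take deterministic $\lambda_h$ and write
$$\sum_{h=m}^{n-1}\lambda_h\widehat c_{u'}(h)=\frac1n\sum_tu_t'y_t,\qquad y_t=\sum_{h=m}^{t-1}\lambda_hu'_{t-h}.$$
The $u_t'$ are orthogonal at distances of at least $m$, so $\mathrm Ey_t^2\le Cm\sum_h\lambda_h^2$. The $u_t'y_t$ are also orthogonal at such distances, since $u_s'y_sy_t$ is $\mathcal F_{t-m}$-measurable for $s\le t-m$. Hence
$$\mathrm E\Big(\sum_{h=m}^{n-1}\lambda_h\widehat c_{u'}(h)\Big)^2\le\frac{Cm^2}n\sum_h\lambda_h^2.\tag{B.3}$$

Apply this conditionally on $Y$, with $\lambda_h=w_n(h)\widehat c_v(h)$. It remains to show that $n^{-1}\sum_{h=0}^{n-1}\mathrm E\widehat c_v(h)^2\to0$. Split $v$ at lag $k$. Then $|\widehat c_v(h)-\widehat c_{v'}(h)|\le3\|v''\|_n$, and (B.3) for $v'$ gives $\mathrm E\widehat c_{v'}(h)^2\le Ck^2/n$ when $h\ge k$. The upper limit of the average is thus at most $Cb_k$, and $k$ is arbitrary.

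*Positivity.* Since $\mathrm E[u_0\mid\mathcal F_{-m}]\to0$ in $L^2$, the process $u$ is purely nondeterministic. By Kolmogorov's theorem it has a spectral density $s_u$ that is positive almost everywhere. The same holds for $v$. With $K_N$ the Fejér kernel of total mass one, Fatou's lemma gives
$$\sigma^2/9=\lim_N2\pi\int(K_N*s_u)\,s_v\ \ge\ 2\pi\int s_us_v>0.\qquad∎$$

**Lemma B.2.** *Suppose that Assumption 2 holds and that $P_X$ has at most three support points. Then $\Psi(e,f)\xrightarrow{p}0$ and $Q(\Delta,\Delta)=O_{\mathrm P}(n^{-1/2}r\log n)$.*

*Proof.* On the support of $P_X$, the kernel $\operatorname{sgn}(x-x')-u(x)+u(x')$ is antisymmetric and centered in each argument. The centered functions form a space of dimension at most two that contains $u\ne0$. Hence there is a function $\chi$ with
$$\operatorname{sgn}(x-x')=u(x)\big(1+\chi(x')\big)-u(x')\big(1+\chi(x)\big).\tag{B.4}$$
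Put $\chi_t=\chi(X_t)$. Averaging (B.4) gives $e_t=\bar\chi u_t-\bar u(1+\chi_t)$, so
$$\Psi(e,f)\le C\Psi(u,f)+C\sqrt n\,|\bar u|\,\|f\|_n.$$
This tends to zero in probability by Lemmas B.1(i) and A.3, because $\mathrm E\bar u^2=O(1/n)$.

Next, insert (B.4) into $Q(\Delta,\Delta)$. The constants drop out because $\Delta$ has zero marginals. With $\psi_1,\psi_2$ from Lemma A.5 for $Y$,
$$|Q(\Delta,\Delta)|\le2L\sum_{j=1}^2\Big\|\int u(x)\psi_j(y)\,d\Delta\Big\|\,\Big\|\int\chi(x)\psi_j(y)\,d\Delta\Big\|.$$
The first integral equals $n^{-1}\sum_tu_t\big(\psi_j(Y_t)-\int\psi_j\,d\widehat P_Y\big)$. Conditionally on $Y$, its second moment is at most $Cn^{-1}\sum_h|\rho_X(h)|$. The second integral is $O_{\mathrm P}(r)$ by Lemma A.4. ∎

*Proof of Propositions 3.1 and 3.2.* Proposition 3.1 is contained in Lemma B.1(ii).

The measure $\Delta$ is carried by points whose coordinates are sample values. So for any finite signed measure $\nu$, Lemma A.5 and the Cauchy–Schwarz inequality give
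$$|Q(\Delta,\nu)|\le L^2\sum_{j,k=1}^2\Big\|\int\varphi_j\otimes\psi_k\,d\Delta\Big\|\,\Big\|\int\varphi_j\otimes\psi_k\,d\nu\Big\|.$$
For $\nu=D_X\otimes D_Y$, the last norm factorizes. Lemma A.4 now yields
$$Q(\Delta,\Delta)=O_{\mathrm P}(L^2r^2),\qquad Q(\Delta,D_X\otimes D_Y)=O_{\mathrm P}(L^2r\,r_Xr_Y).$$
The first claim of Proposition 3.2 follows from (3) and $r^2\ge1/n$. The second follows from (2), Lemma B.1(i) and $\bar u\bar v=O_{\mathrm P}(1/n)$. ∎

*Proof of Proposition 3.3.* For (i), Lemmas B.1 and B.2 give (S). Since $r\log n\to0$, identity (3) then gives (K).

For (ii), insert (1) into Proposition 3.2. If $p+q\ge1$, both remainders are $o_{\mathrm P}(n^{-1/2})$. If $p+q<1$, they are
$$O_{\mathrm P}(n^{-2g(p+q)}\log^2n)\quad\text{and}\quad O_{\mathrm P}(n^{-g(p)-g(q)-g(p+q)}\log^2n).$$
So (4) implies (S). The condition $p+q>1/3$ implies both (4) and $2g(p+q)>1/2$, and hence (K). Necessity follows from Proposition 3.4, proved in Appendix C. ∎

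*Proof of Proposition 4.1(i).* By independence, Lemma A.3 and (B.2),
$$\mathrm E\Psi(e,f)^2\le CA_nB_n/n\to0.\tag{B.5}$$
Together with Lemma B.1, this proves (S). As $r=O(n^{-1/2})$, Proposition 3.2 gives (K). ∎

*Proof of Proposition 5.1.* By Lemma B.1 and the seminorm property, it suffices to show $V(e,f)\xrightarrow{p}0$. Case (a) is (B.5), and case (b) is Lemma B.2. In case (c),
$$V(e,f)^2\le\|e\|_n^2\|f\|_n^2\sum_{|h|<n}|w_n(h)|=O_{\mathrm P}(\sqrt n\,r_X^2r_Y^2).$$
Here $r_X^2r_Y^2\le3r\,r_Xr_Y=o(n^{-1/2})$ by (1) and (4). ∎

*Proof of Corollary 5.2.* The Glivenko–Cantelli theorem for ergodic sequences gives
$$\varepsilon_n:=\frac1n+\sup_R|\widehat P(R)-(P_X\otimes P_Y)(R)|\to0\quad\text{a.s.},\tag{B.6}$$
where $R$ ranges over products of intervals, possibly degenerate. The point masses of $\widehat P$, $\widehat P_X$ and $\widehat P_Y$ thus converge uniformly, so the sums of their squares and cubes converge. Up to factors tending to one, the denominators are continuous functions of these sums. Their limits are the population denominators, which have the stated form by independence. ∎

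## C Counterexamples from Nontransitive Dice

### C.1 A Hidden Process of Spells

Given a rate $a$, put $\lambda_\ell=(a_{\ell-1}-a_\ell)/(2\ell)$ for $\ell\ge1$. Independently for each $s\in\mathbb Z$ and $\ell\ge1$, place a $\mathrm{Poi}(\lambda_\ell)$ number of *spells* on $\{s,\dots,s+\ell-1\}$. The expected number of spells covering both $0$ and $h\ge0$ is
$$\mu_h=\frac12\sum_{\ell>h}(a_{\ell-1}-a_\ell)\Big(1-\frac h\ell\Big).$$
Thus $\mu_0=1/2$ and $a_{2h}/4\le\mu_h\le a_h/2$.

A spell *owns* $t$ if it covers $t$ and every other spell covering $t$ is strictly longer. The probability that one spell owns both $0$ and $h$ is
$$\pi_h=\sum_{\ell>h}\lambda_\ell(\ell-h)\exp\Big(-\sum_{k\le\ell}\lambda_k\big(k+\min(h,k)\big)\Big).$$
It is nonincreasing in $h$. The sum in the exponent is at most $2\mu_0=1$, so $\pi_h\ge a_{2h}/12$.

Give each spell $I$ an independent mark $\omega_I$, uniform on the complex unit disc. Fix $\varsigma\in\{1,i\}$. Put $\theta_t=\varsigma^{t-s}\omega_I$ if $t$ is owned by a spell $I$ starting at $s$, and $\theta_t=0$ if $t$ has no owner. Construct $\vartheta_t$ independently from the rate $b$, with spells denoted by $J$. Write $\Theta=(\theta,\vartheta)$, and let $^*$ denote complex conjugation.

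Choose a complex function $\phi_X$ with $|\phi_X|\le1$ and $\int\phi_X\,dP_X=0$, and likewise $\phi_Y$. Given $\Theta$, draw all observations independently, with
$$X_t\sim\big(1+\operatorname{Re}(\theta_t^*\phi_X)\big)\,dP_X,\qquad Y_t\sim\big(1+\operatorname{Re}(\vartheta_t^*\phi_Y)\big)\,dP_Y.$$
The two processes are independent, with marginals $P_X$ and $P_Y$. The pair is a stationary function of an iid sequence, and hence ergodic.

To bound the mixing coefficients, replace all spells starting at times $s\le0$ by an independent copy. This produces a copy of $(X_t)_{t\ge h}$ that is independent of $\mathcal F_0$ and differs from the original with probability at most $2\mu_h$. The $\beta$-mixing coefficients of the two processes are therefore at most $a_h$ and $b_h$.

Define
$$\Sigma_X=\sum_{t=1}^n\theta_t,\qquad\Sigma_Y=\sum_{t=1}^n\vartheta_t,\qquad Z=\sum_{t=1}^n\theta_t\vartheta_t^*,\qquad Z_+=\sum_{t=1}^n\theta_t\vartheta_t.$$
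We have $\mathrm E[\theta_h\theta_0^*]=\varsigma^h\pi_h/2$. For $\varsigma=i$, the off-diagonal contributions to each second moment below form an alternating sum with nonincreasing magnitudes, beginning with a nonpositive term. Hence
$$\mathrm E|\Sigma_X|^2\le n,\qquad\mathrm E|\Sigma_Y|^2\le n,\qquad\mathrm E|Z_+|^2\le n\qquad(\varsigma=i).\tag{C.1}$$

Let $N_I$, $N_J$ and $N_{IJ}$ count the times in $\{1,\dots,n\}$ owned by $I$, by $J$, and by both. Let $\mathcal S$ be the $\sigma$-field of the unmarked spells. The product $\theta_t\vartheta_t^*$ is constant over the times owned by a given pair, so
$$\mathrm E[(\operatorname{Re}Z)^2\mid\mathcal S]=\frac18\sum_{I,J}N_{IJ}^2.\tag{C.2}$$

Carbery and Wright (2001, Theorem 8) show that a nonzero real polynomial $F$ of degree at most $d$ in a log-concave random vector satisfies $\mathrm P(|F|\le\delta\|F\|_2)\le Cd\,\delta^{1/d}$, with $C$ independent of the dimension. Given $\mathcal S$, the finitely many relevant marks are uniform on a convex set. So for nonzero polynomials of degree at most four in their real and imaginary parts,
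$$\mathrm P\big(|F|\le\delta\,\mathrm E[F^2\mid\mathcal S]^{1/2}\ \big|\ \mathcal S\big)\le C\delta^{1/4}.\tag{C.3}$$
We write $W_n\succeq c_n$ if $\lim_{\delta\downarrow0}\limsup_n\mathrm P(|W_n|\le\delta c_n)=0$.

**Lemma C.1.** *Let $a_h=(1+h)^{-p}$ and $b_h=(1+h)^{-q}$. Put*
$$\ell_0=n^{1/(1+p+q)},\qquad\ell_X=n^{1/(1+p)},\qquad\ell_Y=n^{1/(1+q)}.$$
*For every $\epsilon>0$ there is $\delta>0$ such that, for large $n$, the following holds with probability at least $1-\epsilon$. There are spells $I_0,J_0$ of length at most $\ell_0$ with $N_{I_0J_0}\ge\delta\ell_0$, and spells $I_1,J_1$ with $N_{I_1}\ge\delta\ell_X$ and $N_{J_1}\ge\delta\ell_Y$.*

*Proof.* Take a block of $k$ consecutive times. Call a spell suitable if it contains the block and has length at most $2k$. Since $\lambda_\ell\asymp\ell^{-p-2}$, the expected numbers of suitable spells in the two processes satisfy $\nu_X\ge ck^{-p}$ and $\nu_Y\ge ck^{-q}$ for some $c>0$.

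Let $W\le k$ count the times in the block that are owned by a suitable spell in both processes. Among suitable spells only the shortest can own such a time, so all these times belong to a single pair $(I,J)$. A given suitable spell owns a given time in the block with probability at least $\exp(-\mu_0)$. Hence $\mathrm EW\ge k\nu_X\nu_Y/3$, while $\mathrm P(W>0)\le\nu_X\nu_Y$. It follows that
$$\mathrm P(W\ge k/6)\ge\nu_X\nu_Y/6.$$

The variable $W$ depends only on spells of length at most $2k$ that meet the block. So $\{1,\dots,n\}$ contains $\lfloor n/(3k)\rfloor$ blocks with independent copies of $W$. Take $k=\lceil6\delta\ell_0\rceil$ with $\delta<1/13$. For large $n$, the probability that every block has $W<k/6$ is at most $\exp(-c'\delta^{-1-p-q})$, with $c'>0$ independent of $\delta$. This gives $I_0$ and $J_0$. The same argument applied to each process alone gives $I_1$ and $J_1$. ∎

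Below, $M_\tau=\mathrm E[\widehat\tau\mid\Theta]$ and $M_\rho=\mathrm E[\widehat\rho\mid\Theta]$. We use the representation
$$\widehat\rho=3n^{-3}\sum_{t,t',t''}\operatorname{sgn}(X_t-X_{t'})\operatorname{sgn}(Y_t-Y_{t''}).\tag{C.4}$$
We also use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a function $W$ of independent variables, it states that $\operatorname{Var}W\le\frac12\sum_s\mathrm E(W-W^{(s)})^2$, where $W^{(s)}$ results from resampling the $s$th variable.

### C.2 The Dice

Suppose $P_X$ has at least four support points. Divide $\mathbb R$ into four ordered intervals with positive probabilities, collected in a vector $m^0\in\mathbb R^4$. The skew form
$$\Omega(m,m')=\sum_{k,l=1}^4\operatorname{sgn}(k-l)\,m_km_l'$$
has determinant one. For $z=(1,-1,1,-1)$ we have $\Omega(m,z)=\sum_km_k$, so $\Omega(m^0,z)=1$. The $\Omega$-orthogonal complement of $\operatorname{span}(m^0,z)$ is therefore a plane on which $\Omega$ is nondegenerate.

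Choose $m^1,m^2$ in this plane with $k_X:=\Omega(m^2,m^1)>0$. Let $\phi_X=(m^1_k+im^2_k)/m^0_k$ on the $k$th interval, with $m^1,m^2$ small enough that $|\phi_X|\le1$. Comparisons within an interval cancel by antisymmetry. Hence $\int\phi_X\,dP_X=\int u\phi_X\,dP_X=0$, and
$$\mathrm E[u_t\mid\Theta]=0,\qquad\mathrm E[\operatorname{sgn}(X_s-X_t)\mid\Theta]=k_X\operatorname{Im}(\theta_s\theta_t^*).\tag{C.5}$$
Construct $\phi_Y$ and $k_Y$ likewise. By (C.5) and conditional independence, all Spearman autocorrelations at nonzero lags vanish.

For $\varsigma=i$, a spell cycles through four dice. All four have the same mean grade, yet each tends to beat its predecessor.

From (C.4), (C.5) and the identity $2\operatorname{Im}x\operatorname{Im}y=\operatorname{Re}(xy^*-xy)$, we obtain
$$M_\tau=\frac{k_Xk_Y}{2n(n-1)}\big(|Z|^2-|Z_+|^2\big),\qquad M_\rho=\frac{3k_Xk_Y}{n^3}F,\tag{C.6}$$
where $F=\sum_t\operatorname{Im}(\theta_t\Sigma_X^*)\operatorname{Im}(\vartheta_t\Sigma_Y^*)$.

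**Lemma C.2.** *For these processes and $x>0$, put $R(m)=\mathrm P(|\mathcal N(m,1)|>x)$. Then*
$$\sqrt n(\widehat\tau-M_\tau)=2T(u,v)+o_{\mathrm P}(1),\qquad\sqrt n(\widehat\rho-M_\rho)=3T(u,v)+o_{\mathrm P}(1),$$
$$\mathrm P\big(\sqrt n|\widehat\tau|>\tfrac23\sigma x\big)=\mathrm ER\Big(\frac{3\sqrt nM_\tau}{2\sigma}\Big)+o(1),\qquad\mathrm P\big(\sqrt n|\widehat\rho|>\sigma x\big)=\mathrm ER\Big(\frac{\sqrt nM_\rho}\sigma\Big)+o(1).$$

*Proof.* Replace observation $s$ by an arbitrary point $(x',y')$, and take $\varepsilon_n$ from (B.6). Uniformly in this point, the terms of $\widehat\tau$ involving $s$ sum to
$$\tfrac2n\big(u(x')v(y')+O(\varepsilon_n)\big).$$
In (C.4), the terms with $t=s$ sum to $\frac3n(u(x')v(y')+O(\varepsilon_n))$. Those with $t'=s$ sum to
$$\frac3n\Big(\frac1n\sum_t\operatorname{sgn}(X_t-x')\,v_t+O(\varepsilon_n)\Big)=O(\varepsilon_n/n),$$
because $v$ is a mixture of sign functions with $\int v\,dP_Y=0$. The terms with $t''=s$ are treated alike, and overlaps between these cases contribute $O(n^{-2})$.

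Changing one observation therefore changes $\widehat\tau-2\langle u,v\rangle_n$ and $\widehat\rho-3\langle u,v\rangle_n$ by at most $C\varepsilon_n/n$. By the Efron–Stein inequality, their expected conditional variances given $\Theta$ are at most $C\mathrm E\varepsilon_n^2/n=o(1/n)$. Since $\mathrm E[\langle u,v\rangle_n\mid\Theta]=0$, the two expansions follow.

Given $\Theta$, the $u_tv_t$ are independent, centered and bounded. Their average conditional variance tends to $\sigma^2/9$ almost surely by the ergodic theorem. Lindeberg's theorem, applied conditionally, gives the last two claims. ∎

### C.3 Proofs of Necessity

*Proof of Proposition 3.4.* Use the dice with the rates of Lemma C.1.

(i) Take $\varsigma=i$. Since $|F|\le n|\Sigma_X||\Sigma_Y|$, (C.1) gives $M_\rho=O_{\mathrm P}(1/n)$. Lemma C.2 and Proposition 3.1 then give (S).

Lemma C.1, (C.2) and (C.3) give $\operatorname{Re}Z\succeq\ell_0$, while $|Z_+|^2=O_{\mathrm P}(n)$. If $p+q\le1/3$, then $\ell_0^2/n\to\infty$. By (C.6), $M_\tau$ is then positive with probability tending to one, and
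$$\sqrt n\,M_\tau\succeq n^{1/2-2g(p+q)}.\tag{C.7}$$

(ii) Take $\varsigma=1$. Then
$$F=\sum_{I,I',J,J'}N_{IJ}N_{I'}N_{J'}\operatorname{Im}(\omega_I\omega_{I'}^*)\operatorname{Im}(\omega_J\omega_{J'}^*).$$
Given $\mathcal S$, the variables $\operatorname{Im}(\omega_I\omega_{I'}^*)$ with $I\ne I'$ have variance $1/8$ and are orthogonal for distinct unordered pairs. Retain only the coefficient belonging to the pairs $\{I_0,I_1\}$ and $\{J_0,J_1\}$ from Lemma C.1, whose members are distinct for large $n$. This gives
$$8\,\mathrm E[F^2\mid\mathcal S]^{1/2}\ge\big|N_{I_0J_0}N_{I_1}N_{J_1}-N_{I_1J_0}N_{I_0}N_{J_1}-N_{I_0J_1}N_{I_1}N_{J_0}+N_{I_1J_1}N_{I_0}N_{J_0}\big|.$$

The first term is at least $\delta\ell_0N_{I_1}N_{J_1}$. The two subtracted terms total at most $\ell_0^2(N_{I_1}+N_{J_1})$. This is of smaller order, because $\ell_0=o(\ell_X)$ and $\ell_0=o(\ell_Y)$. By (C.3), $F\succeq\ell_0\ell_X\ell_Y$, and so
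$$\sqrt n\,M_\rho\succeq n^{1/2-g(p)-g(q)-g(p+q)}.\tag{C.8}$$

If the exponent in (C.7) or (C.8) is positive, the expansions in Lemma C.2 give the asserted divergence. If it is zero, the scaled conditional mean exceeds some positive constant in absolute value with probability at least $1/2$, for all large $n$. The function $R$ is strictly increasing in $|m|$, and $R(0)$ is the nominal level. The claim for equality thus also follows from Lemma C.2. ∎

*Proof of Proposition 4.1(ii).* Use the construction of Section C.1 with $\varsigma=i$, $\phi_X=u$ and $\phi_Y=v$. Now
$$\mathrm E[\operatorname{sgn}(X_s-X_t)\mid\Theta]=\mathrm E[u_0^2]\,\operatorname{Re}(\theta_s-\theta_t),$$
and similarly for $Y$. With $k=\mathrm E[u_0^2]\,\mathrm E[v_0^2]>0$, it follows that
$$M_\rho=3k\Big(\frac{\operatorname{Re}(Z+Z_+)}{2n}-\frac{\operatorname{Re}\Sigma_X\operatorname{Re}\Sigma_Y}{n^2}\Big),\qquad M_\tau=\frac{2n}{3(n-1)}M_\rho.$$
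One observation changes either coefficient by $O(1/n)$. So $\widehat\rho-M_\rho$ and $\widehat\tau-M_\tau$ are $O_{\mathrm P}(n^{-1/2})$ by the Efron–Stein inequality. In view of (C.1), it remains to show that $|\operatorname{Re}Z|/\sqrt n\to\infty$ in probability.

The sum $\sum_{I,J}N_{IJ}^2$ counts the ordered pairs of times that share an owner in both processes. For every $H$, the ergodic theorem and the lower bound on $\pi_h$ give
$$\liminf_n\frac1n\sum_{I,J}N_{IJ}^2\ge\frac1{144}\sum_{h=0}^Ha_{2h}b_{2h}\quad\text{a.s.}$$
The right side is unbounded in $H$, because $(a_hb_h)$ is nonincreasing and not summable. Now (C.2) and (C.3) complete the proof. ∎
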